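# Precision and Complexity Limits of Min-Max Interference Relay Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study M source-destination pairs that share N amplify-and-forward relays over orthogonal subchannels. The known optimal design minimizes the maximum interference to a neighboring cell under per-relay power and SNR constraints. It fixes the beam vectors of the bottleneck pairs and then repeats on the remaining pairs. We determine the worst-case precision that this design requires. For channels bounded above, with second-hop and interference channels also bounded away from zero, an error ε in the interference channels moves the beam vectors by $O(\varepsilon^{4^{-(M-1)}})$. An explicit network with $3M-1$ relays attains this exponent. Every deterministic feedback protocol needs $\Omega(4^M)$ bits in the worst case to reproduce the design even coarsely, and uniform quantization matches this up to polynomial factors. We also show that, despite its convex reformulation, the problem can simulate exact arithmetic. On feasible instances with no power margin, approximating the min-max interference within any constant factor is PosSLP-hard. The same holds for the interference that the design causes on a specified subchannel, even with a 3 dB power margin.**

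## I. Introduction

Cooperating relays can steer their transmissions away from the receivers of a neighboring cell. Ramezani-Kebrya *et al.* [1] formulated this task as minimizing the maximum interference over M subchannels, subject to SNR targets and per-relay power limits. They established strong duality and gave an algorithm based on semi-definite programming (SDP), with polynomial worst-case complexity in the usual interior-point sense. One SDP need not determine every beam vector, so the algorithm fixes those that are determined, subtracts their power, and solves the problem again. Simulations in [1] show that the maximum interference is insensitive to moderate errors in the interference channel state information (CSI). The journal version [2] treats several neighboring cells. We ask how far these statements on efficiency and robustness can be strengthened.

The repeated procedure computes a lexicographic optimum. Abernethy, Schapire and Syed [3] showed that the iterative computation of such optima is stable over polytopes but can be unstable over other compact convex sets. Exponentially small Hölder exponents, produced by chains of quadratic constraints, are familiar from Sturm's error bounds for linear matrix inequalities [4]. On the computational side, PosSLP is the problem of deciding whether an integer computed from 1 by a given sequence of additions, subtractions and multiplications is positive [5]. No polynomial-time algorithm is known for it, and one would also settle the long-standing sum-of-square-roots problem [5]. Tarasov and Vyalyi [6] reduced PosSLP to exact feasibility of general SDPs, for which recent upper bounds lie in the counting hierarchy [7]. Etessami and Yannakakis [8] used repeated square roots to turn such sign questions into constant gaps for fixed-point problems. However, these constructions are free to choose their constraints. In relay beamforming, each beamweight appears in just one SNR constraint and one power constraint, both of prescribed form, so these lower bounds do not carry over directly.

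In this work, we prove the following results within the model of [1].

1. The worst-case Hölder exponent of the design with respect to the interference CSI is exactly $4^{-(M-1)}$. The upper bound holds for every feasible network with nonzero second-hop and interference channels. The matching example has $3M-1$ relays and channel gains that do not grow with M.
2. With $3M-3$ relays, reproducing the design can require $2\cdot4^{M-3}$ bits under any deterministic feedback protocol, even an interactive one.
3. Approximating the optimal value within any constant factor is PosSLP-hard on feasible instances. On instances that remain feasible at half power, it is still PosSLP-hard to approximate the interference of the design on a specified subchannel.

All three are worst-case results. They rest on an effect observed by Jing and Jafarkhani [9]: because a relay amplifies its own noise, its SNR-optimal power can lie strictly below its limit. A pair whose target is only just attainable therefore fixes the exact power that it draws from such a relay, and the remainder carries a number to other subchannels.

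Section II gives the model. Section III treats precision and feedback, and Section IV treats complexity. Section V evaluates the bounds, and Section VI concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, the transpose is $(\cdot)^T$, the conjugate is $(\cdot)^*$, and $\odot$ is the entrywise product.

## II. System Model and Problem Formulation

### A. System Model

Pair m uses subchannel m. Its first-hop, second-hop and interference channel vectors are $\mathbf h_m,\mathbf g_m,\tilde{\mathbf g}_m\in\mathbb C^N$, and its beam vector is $\mathbf w_m$. The source power is $P_0$, and the noise variances at the relays and destinations are $\sigma_r^2$ and $\sigma_d^2$. With $\mathbf f_m=\mathbf g_m\odot\mathbf h_m$, the SNR and the interference at neighboring destination m are

$$\mathrm{SNR}_m=\frac{P_0|\mathbf f_m^T\mathbf w_m|^2}{\sigma_r^2\|\mathbf g_m\odot\mathbf w_m\|^2+\sigma_d^2},$$

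$$\mathcal I_m=P_0|(\tilde{\mathbf g}_m\odot\mathbf h_m)^T\mathbf w_m|^2+\sigma_r^2\|\tilde{\mathbf g}_m\odot\mathbf w_m\|^2 .$$

Pair m draws power $R_{m,i}|w_{m,i}|^2$ from relay i, where $R_{m,i}=P_0|h_{m,i}|^2+\sigma_r^2$.

### B. Problem Formulation

The problem of [1] is

$$\theta^o=\min_{\mathbf w}\max_m\ \mathcal I_m\quad\text{subject to}\quad \mathrm{SNR}_m\ge\gamma_m\ \ \forall m,\qquad\sum_mR_{m,i}|w_{m,i}|^2\le P_r\ \ \forall i.\tag{1}$$

For $\Delta\ge2$, an instance is *Δ-bounded* if $|h_{m,i}|\le\Delta$ and all of $|g_{m,i}|$, $|\tilde g_{m,i}|$, $\gamma_m$, $P_0$, $P_r$, $\sigma_r^2$, $\sigma_d^2$ lie in $[1/\Delta,\Delta]$. Every instance below is Δ-bounded for some Δ.

We normalize phases so that $\mathbf f_m^T\mathbf w_m>0$. The SNR constraint then becomes

$$\phi_m(\mathbf w_m)\triangleq\sqrt{\tfrac{\gamma_m}{P_0}\big(\sigma_r^2\|\mathbf g_m\odot\mathbf w_m\|^2+\sigma_d^2\big)}-\operatorname{Re}\mathbf f_m^T\mathbf w_m\le0,\tag{2}$$

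so the normalized feasible set is convex and compact. Inequality (2) implies the SNR constraint for unnormalized vectors as well.

*Proposition 1:* A feasible instance has exactly one normalized feasible point $\mathbf w^\star$ whose interference powers, sorted in decreasing order, are lexicographically smallest. It has the following property.

**(P)** For every nonempty set $\mathcal T$ of pairs, no feasible change of the beam vectors in $\mathcal T$ alone lowers $\max_{m\in\mathcal T}\mathcal I_m$.

Moreover, consider any procedure that fixes beam vectors common to all normalized optimal solutions of (1), subtracts their power, and repeats on the remaining pairs. Its output is $\mathbf w^\star$.

*Proof:* Existence follows by minimizing the sorted entries in turn over a compact set. If the maximum over $\mathcal T$ could be lowered from t, the entries above t would be unchanged and fewer entries would equal t. This proves (P).

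If two lexicographic optima differed exactly on $\mathcal T$, their midpoint would violate (P) for one of them, because each $\mathcal I_m$ is strictly convex. Finally, suppose that the vectors fixed so far agree with $\mathbf w^\star$. By (P), the rest of $\mathbf w^\star$ is optimal for the remaining problem, so the next vectors fixed also agree with it. ∎

Algorithm 1 of [1], iterated, is such a procedure whenever its Lagrange multipliers exist. It fixes the pairs whose SNR multiplier is positive. By complementary slackness, every optimal vector of such a pair meets its target with equality and lies in the null space of a positive definite matrix minus a rank-one matrix. The vector is therefore unique up to phase.

We state our results for $\mathbf w^\star$, which is defined even when a round has no multipliers, and write $\mathcal I_m^\star=\mathcal I_m(\mathbf w_m^\star)$.

## III. Precision Required by the Optimal Beamweights

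### A. An Upper Bound on the Sensitivity

*Theorem 1:* Consider two feasible Δ-bounded instances that differ only in their interference channels, with $\max_{m,i}|\tilde g_{m,i}-\tilde g'_{m,i}|\le\varepsilon\le1$. Their optimal values differ by at most $C\varepsilon$, and their lexicographic optima satisfy

$$\max_m\|\mathbf w_m^\star-\mathbf w_m'^\star\|\le C\,\varepsilon^{4^{-(M-1)}}.\tag{3}$$

Here C is bounded by a fixed polynomial in M, N and Δ.

*Proof:* See Appendix A. ∎

The maximum interference is thus stable, in agreement with the simulations in [1]. We next show that (3) cannot be improved.

### B. Two Types of Pairs

In all constructions, $P_0=\sigma_r^2=\sigma_d^2=1$, $P_r=2$ and $h_{m,i}\in\{0,1\}$. Unspecified entries of $\mathbf g_m$ and $\tilde{\mathbf g}_m$ equal 1.

Relay i is *attached* to pair m if $h_{m,i}=1$, and $g_{m,i}$ is then its *gain*. A weight on an unattached relay only adds noise, power and interference, so we set it to zero. We call $|w_{m,i}|^2$ the *load* of pair m on relay i. The power constraint says that each relay carries total load at most 1.

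We divide the relays attached to a pair into *inputs* and $k\ge0$ *taps*, and set its target to $\gamma=k+1$. Write $x_j$ and $y_l$ for the products $g_{m,i}w_{m,i}$ on the inputs and taps, respectively. Define

$$s=\sum_jx_j,\qquad e=\operatorname{Re}\sum_{j<j'}x_jx_{j'}^* .$$

*Lemma 1:* The SNR constraint implies $e\ge1/2$. If $e=1/2$, it holds if and only if every $y_l$ equals s. For $k=1$, it is equivalent to

$$|s-y_1|^2\le4e-2.\tag{4}$$

*Proof:* Since $\sum_j|x_j|^2=|s|^2-2e$, the constraint can be rewritten as

$$2e-1\ge|s|^2+\sum_l|y_l|^2-\frac{|s+\sum_ly_l|^2}{k+1}.$$

The right side is the sum of squared deviations of $s,y_1,\dots,y_k$ from their mean. ∎

*1) Heads:* A *head* with parameter $\rho\in[1,4]$ has two inputs and no taps. The first input is a private relay with gain 8, and the second is a shared relay with gain $1/2$. Their interference coefficients are $8\Lambda$ and $\rho\Lambda$, where $\Lambda>0$.

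*Lemma 2:* The least interference of a head is $6\rho\Lambda^2$, and attaining it puts load exactly $1/\rho$ on the shared relay. Suppose that at some feasible point all heads attain their minima and all other pairs cause interference below $6\Lambda^2$. Then all heads attain their minima at $\mathbf w^\star$.

*Proof:* By Lemma 1,

$$\mathcal I/\Lambda^2=|x_1+2\rho x_2|^2+|x_1|^2+4\rho^2|x_2|^2=2|x_1-2\rho x_2|^2+12\rho e\ge6\rho .$$

Equality means $x_1=2\rho x_2$ and $|x_2|^2=1/(4\rho)$. The two loads are then $\rho/64$ and $1/\rho$.

Suppose there are H heads. At any feasible point and for $j\le H$, the j-th largest interference is at least the j-th largest of the H minima. The given point attains all these bounds, so $\mathbf w^\star$ does too. The total interference of the heads at $\mathbf w^\star$ is therefore at most the sum of their minima. ∎

*2) Amplifiers:* An *amplifier* has three inputs with gains $3,1,1/2$ and one tap with gain $3/2$. In a *chain* of n amplifiers, the tap of each is the first input of the next, and all other relays are distinct. The chain uses $3n+1$ relays. The last amplifier has interference coefficient $A\ge4$ on its tap. Put

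$$\Theta=2A^2+4A+6.$$

*Lemma 3:* Let load $\delta\in[0,1]$ be available to the chain on its first input.

(a) If $\delta=0$, the chain is feasible and its last amplifier necessarily causes interference Θ.

(b) The chain has a feasible point with maximum interference at most $\Theta-\frac34A^2\delta^{4^{-n}}$.

(c) If $\delta\ge4^{-4^{n-1}}$, it has a feasible point with zero weight on the last tap and maximum interference at most 20.

*Proof:* For $u\in[0,1]$, the weights

$$\big(u^2/2,\ 1,\ 1,\ (1-u)^2\big)\tag{5}$$

give $s-y_1=3u$ and $4e-2=9u^2$, so they satisfy (4). Every amplifier but the last causes interference at most $4^2+4=20$.

(a) Taking $u=0$ throughout is feasible. Conversely, $x_1=0$ gives $e\le1/2$. Lemma 1 then forces the other three weights to be equal and of unit modulus. This exhausts the tap, and the argument repeats along the chain. The last interference is $(2+A)^2+2+A^2=\Theta$.

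(b) Put $u_j=\delta^{4^{-j}}$ for $0\le j\le n$, and use $u_j$ in amplifier j. Its first input needs load $u_j^4/4=u_{j-1}/4$, and it leaves $1-(1-u_j)^4\ge u_j$ on its tap. This point is therefore feasible. With $u=u_n$, the last interference is

$$\Big(2+\frac{u^2}2+A(1-u)^2\Big)^2+\frac{u^4}4+2+A^2(1-u)^4\le(2+A)^2+\frac u4+2+A^2(1-u)\le\Theta-\frac34A^2u .$$

The right side exceeds 20, so it bounds the whole chain.

(c) Here $u_{n-1}\ge1/4$, so the last amplifier can use $u=1$ instead. ∎

### C. Tightness of the Exponent

*Theorem 2:* Let $M\ge2$ and $A\ge4$. There are instances with $N=3M-1$, indexed by $\varepsilon\in[0,1]$, that differ only by a factor $1+\varepsilon$ in one interference coefficient. They are $8(A+3)$-bounded, remain feasible when $P_r$ is halved, and satisfy

$$\mathcal I_M^\star(0)=\Theta,\qquad\mathcal I_M^\star(0)-\mathcal I_M^\star(\varepsilon)\ge\tfrac12A^2\varepsilon^{4^{-(M-1)}}.\tag{6}$$

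Moreover, $\mathcal I_M^\star(\varepsilon)\le20$ whenever $\varepsilon\ge2\cdot4^{-4^{M-2}}$. In particular, the exponent in (3) is optimal.

*Proof:* Take one head with $\rho=1+\varepsilon$ and $\Lambda=A+3$. Let its shared relay be the first input of a chain of $M-1$ amplifiers, the last of which is pair M.

Give the head the weights $(1/2,1/4)$, so that $e=1/2$. Set all amplifier weights to $1/2$, so that (4) reads $9/4\le3$. This point meets all targets with load at most $1/2$ on every relay.

No amplifier can cause interference above $(A+3)^2+A^2+3<6\Lambda^2$, and the chain is feasible for every δ. By Lemma 2, the head at $\mathbf w^\star$ leaves $\delta=\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. By (P), the chain then minimizes its own maximum interference. The bounds follow from Lemma 3 and $\frac34\cdot2^{-1/4}>\frac12$.

Finally, $\mathcal I_M$ does not depend on ε and is Lipschitz on the feasible set. Hence (6) excludes any larger exponent in (3). ∎

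### D. Limited Feedback

Theorem 2 leaves open whether a well-designed quantizer could avoid this precision requirement. Suppose that neighboring destination m knows $\tilde{\mathbf g}_m$ but no other interference channel, and that all remaining data are public. The destinations broadcast bits according to a deterministic, possibly interactive, protocol. The relays see only these bits and the public data.

*Theorem 3:*

(a) For feasible Δ-bounded instances and $\eta\in(0,1)$, uniform quantization with $O\big(4^M\log(MN\Delta/\eta)\big)$ bits per coefficient determines every $\mathbf w_m^\star$ and every $\mathcal I_m^\star$ to within η.

(b) Let $M\ge3$, $A\ge4$ and $N=3M-3$. There is a family of $8(A+3)$-bounded instances, with the same public data and feasible at half power, on which every deterministic protocol that distinguishes $\mathcal I_M^\star\le20$ from $\mathcal I_M^\star\ge2A^2$ uses at least $2\cdot4^{M-3}$ bits in the worst case.

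*Proof:* (a) Quantize to accuracy $\varepsilon=(\eta/C')^{4^{M-1}}$, where $C'$ is a sufficiently large polynomial in M, N and Δ. The quantized instance is $2\Delta$-bounded. Apply Theorem 1 and fact (F2) of Appendix A.

(b) Let two heads with $\Lambda=A+3$ and parameters $1/a$ and $1/b$ share the first input of a chain of $M-2$ amplifiers. Here $a,b\in[1/4,3/4]$ and $a+b\le1$. The weights in the proof of Theorem 2 again give feasibility at half power. By Lemma 2, the heads leave load $1-a-b$ at $\mathbf w^\star$.

We use the standard fooling-set argument [10]. Put $\delta=4^{-4^{M-3}}$ and $a_j=1/4+j\delta$ for $0\le j\le1/(2\delta)$. By Lemma 3 and (P), the input $(a_j,1-a_j)$ has $\mathcal I_M^\star=\Theta$, whereas $(a_j,1-a_k)$ with $j<k$ has $\mathcal I_M^\star\le20$.

The numbers a and b are held by different destinations. If $(a_j,1-a_j)$ and $(a_k,1-a_k)$ produced the same transcript, then by induction on the bits sent, $(a_j,1-a_k)$ would produce it too. The protocol would then err. Hence there are more than $1/(2\delta)=2^{2\cdot4^{M-3}-1}$ transcripts. ∎

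## IV. Complexity of Approximating the Optimum

We now assume perfect CSI, given as rational numbers in binary, and count bit operations.

*Theorem 4:* Given a PosSLP program with value ν and an integer $Q\ge2$ in binary, one can construct in polynomial time a number $W>0$ and each of the following instances of (1), with real rational data.

(a) A feasible instance with $\theta^o\le W$ if $\nu>0$, and $\theta^o\ge QW$ otherwise.

(b) An instance that remains feasible when $P_r$ is halved, with $\mathcal I_M^\star\le W$ if $\nu>0$, and $\mathcal I_M^\star\ge QW$ otherwise.

Consequently, a polynomial-time constant-factor approximation of either quantity would put PosSLP in P.

*Proof:* See Appendix B. ∎

Theorem 4 is consistent with the usual guarantees for conic solvers, which allow small constraint violations or assume a feasibility margin. The instances in (a) have no margin. Part (b) shows that a margin in the original problem does not protect the later rounds, because the first round can use it up. We do not claim NP-hardness.

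## V. Numerical Examples

Take $A=100$, so that $\Theta=20406$ is more than 30 dB above 20. Table I evaluates the formulas of Theorems 2 and 3. No simulation is involved.

**Table I.** Precision associated with a 30 dB change in $\mathcal I_M^\star$.

| Number of pairs M | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|
| Relative CSI error that causes the change | $2^{-7}$ | $2^{-31}$ | $2^{-127}$ | $2^{-511}$ | $2^{-8191}$ |
| Lower bound on feedback bits to detect it | 2 | 8 | 32 | 128 | 2048 |

With five pairs and fourteen relays, two instances that are identical in quadruple-precision arithmetic already have designs that differ by 30 dB on one subchannel.

## VI. Conclusion

The min-max interference value depends stably on the interference CSI, but the complete design has worst-case Hölder exponent exactly $4^{-(M-1)}$. Reproducing it by deterministic feedback can require $\Omega(4^M)$ bits, and approximating its interference powers is PosSLP-hard even with perfect CSI. These limits concern exact optimality under exact power constraints. They leave open the behavior under random fading and that of designs which reserve some power between rounds.

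## Appendix A: Proof of Theorem 1

Primes refer to the second instance. Both instances have the same feasible set, which lies in the box $|w_{m,i}|\le\Delta$. There is a $\kappa\ge N\Delta$, polynomial in M, N and Δ, for which the following hold on this box.

- **(F1)** Each $F\in\{\phi_m,\mathcal I_m,\mathcal I'_m\}$ satisfies $F(\frac{\mathbf a+\mathbf b}2)\le\frac{F(\mathbf a)+F(\mathbf b)}2-\|\mathbf a-\mathbf b\|^2/\kappa$.
- **(F2)** These functions are κ-Lipschitz. The difference $\mathcal I_m-\mathcal I'_m$ is $\kappa\varepsilon$-Lipschitz and at most $\kappa\varepsilon$ in absolute value.
- **(F3)** If every beam vector moves by at most d, the power that any set of pairs draws from any relay changes by at most $\kappa d$.

Facts (F2) and (F3) follow by bounding coefficients and gradients. For (F1), both interference forms are at least $\Delta^{-3}\|\mathbf w_m\|^2$. Also, by the Cauchy–Schwarz inequality, the second derivative of $r=(\sigma_r^2\|\mathbf g_m\odot\mathbf w_m\|^2+\sigma_d^2)^{1/2}$ in direction $\mathbf v$ is at least $\sigma_d^2\sigma_r^2\|\mathbf g_m\odot\mathbf v\|^2/r^3$.

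By (F2), the optimal values satisfy $|\theta-\theta'|\le\kappa\varepsilon$. Let $\mathbf w,\mathbf w'$ be the two lexicographic optima, and let $\bar{\mathbf w}$ be their midpoint, which is feasible. Order the pairs so that $d_m=\|\mathbf w_m-\mathbf w'_m\|$ is nondecreasing.

*Step 1: For $1\le k<M$,*

$$d_{k+1}^2\le\kappa^3\big(\varepsilon+\sqrt{d_k}\big).\tag{7}$$

Let $\mathcal S=\{1,\dots,k\}$, and let $\mathcal T$ be its complement. Let $q_i\ge0$ be the smaller of the two powers left on relay i by $\mathbf w_{\mathcal S}$ and by $\mathbf w'_{\mathcal S}$. Let $p_i$ be the power that $\bar{\mathbf w}_{\mathcal T}$ draws from relay i. Feasibility of $\bar{\mathbf w}$ and (F3) give $p_i\le q_i+\kappa d_k$.

Wherever $p_i>q_i$, multiply the weights of $\bar{\mathbf w}_{\mathcal T}$ on relay i by $\sqrt{q_i/p_i}$. The result $\mathbf z_{\mathcal T}$ meets the power limits together with either $\mathbf w_{\mathcal S}$ or $\mathbf w'_{\mathcal S}$. Since $R_{m,i}\ge1/\Delta$,

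$$\|\mathbf z_m-\bar{\mathbf w}_m\|^2\le\Delta\sum_{i:\,p_i>q_i}(\sqrt{p_i}-\sqrt{q_i})^2\le N\Delta\kappa d_k\le\kappa^2d_k .$$

Put $t=\max_{m\in\mathcal T}\max\{\mathcal I_m(\mathbf w_m),\mathcal I'_m(\mathbf w'_m)\}$. For $m\in\mathcal T$, (F1) and (F2) give

$$\phi_m(\mathbf z_m)\le-d_{k+1}^2/\kappa+\kappa^2\sqrt{d_k},$$

$$\max\{\mathcal I_m(\mathbf z_m),\mathcal I'_m(\mathbf z_m)\}\le t+\kappa\varepsilon-d_{k+1}^2/\kappa+\kappa^2\sqrt{d_k}.$$

If (7) fails, then $\mathbf z_{\mathcal T}$ meets its SNR targets and has maximum interference below t in both instances. This contradicts (P) in the instance that attains t.

*Step 2: Either $d_1\le\kappa^2\varepsilon$, or $M\ge2$ and $d_2\le\kappa\sqrt\varepsilon$.*

Suppose that the second alternative fails. For $m\ge2$ we have $\mathcal I_m(\mathbf w'_m)\le\theta+2\kappa\varepsilon$, so

$$\mathcal I_m(\bar{\mathbf w}_m)\le\theta+\kappa\varepsilon-d_2^2/\kappa<\theta .$$

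Likewise $\mathcal I'_m(\bar{\mathbf w}_m)<\theta'$. The midpoint cannot beat either optimal value, and hence

$$\mathcal I_1(\bar{\mathbf w}_1)\ge\mathcal I_1(\mathbf w_1),\qquad\mathcal I'_1(\bar{\mathbf w}_1)\ge\mathcal I'_1(\mathbf w'_1).$$

By (F2), the second inequality gives $\mathcal I_1(\bar{\mathbf w}_1)\ge\mathcal I_1(\mathbf w'_1)-\kappa\varepsilon d_1/2$. Averaging this with the first and applying (F1) yields $d_1^2/\kappa\le\kappa\varepsilon d_1/4$. This proves the first alternative.

*Step 3: Induction.* Let $C=2\kappa^2$. Step 2 proves (3) for $M=1$. For $M\ge2$, either alternative gives $d_2\le C\varepsilon^{1/4}$, using (7) for the first. If $d_k\le C\varepsilon^{4^{-(k-1)}}$, then (7) gives

$$d_{k+1}^2\le\kappa^3(1+\sqrt2\,\kappa)\,\varepsilon^{2\cdot4^{-k}}\le C^2\varepsilon^{2\cdot4^{-k}} .$$

Thus (3) holds for every M. ∎

## Appendix B: Proof of Theorem 4

Let the program have τ operations. Until part D, each relay may have its own rational *capacity*, that is, its own limit on the total load.

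### A. A Block With Forced Loads

For $u,u'\in(-1,1)$, place four relays on a cycle and label them, in order, with

$$(v_1,v_2,v_3,v_4)=(1+u,\ 1+u',\ 1-u,\ 1-u').$$

The labels of the two neighbors of any relay sum to 2. For each of the eight ordered adjacent pairs $(j,k)$, create $L^2$ source-destination pairs. Each has input j with gain L, input k with gain $L/2$, and any number of taps on later relays. The integer L is chosen below. We call this structure a *block on* $(u,u')$.

*Lemma 4:* Suppose that relay j has exactly $4/v_j$ left for the block. Then at any feasible point, every tap of a pair of type $(j,k)$ satisfies

$$|y|^2=Y_{jk}\triangleq\frac{v_k}{v_j}+\frac{v_j}{4v_k}+1.\tag{8}$$

Conversely, the block can meet its targets within these four limits with these tap values.

*Proof:* Weight the load on relay j by $v_j^2$. The weighted total is at most $4\sum_jv_j=16$. By Lemma 1, a pair of type $(j,k)$ has $L^2|w_j||w_k|\ge2e\ge1$. It therefore contributes

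$$v_j^2|w_j|^2+v_k^2|w_k|^2\ge2v_jv_k|w_j||w_k|\ge2v_jv_k/L^2 .$$

These lower bounds sum to 16, so all are equalities. Hence $e=1/2$, $L^2|w_j|^2=v_k/v_j$ and $L^2|w_k|^2=v_j/v_k$. Lemma 1 gives $|y|^2=|s|^2=Y_{jk}$.

Conversely, take these input weights positive and set every tap value to s. All targets are met, and relay j receives load $2\sum_{k\sim j}v_k/v_j=4/v_j$. ∎

Equation (8) gives two identities:

$$\frac{v_k}{v_j}=\frac{16Y_{jk}-4Y_{kj}-12}{15},\tag{9}$$

$$0=8+\frac52\sum_j\frac1{v_j}-\sum_{(j,k)}Y_{jk}.\tag{10}$$

### B. Exact Arithmetic

We add blocks in sequence. Call a number *available* if we have an explicit expression for it as a rational affine combination of the Y values of existing blocks. Call $u\in(-1,1)$ *encoded* if $1/(1+u)$ and $1/(1-u)$ are available.

We add a block on $(u,u')$ only when both are encoded. Its four limits $4/v_j$ are then available, and part C shows how to realize them. By (9), the block makes all ratios of adjacent labels available.

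The constants 0 and $1/2$ are encoded, and negation preserves encoding. A block on $(u,0)$ makes an encoded u available. Each of the following operations also preserves encoding and uses a bounded number of blocks.

*1) The map $\psi(u)=(2u+1)/(u+2)$.* It maps $(-1,1)$ to itself, and

$$\frac1{1+\psi(u)}=\frac13\Big(1+\frac1{1+u}\Big),\qquad\frac1{1-\psi(u)}=\frac3{1-u}-1 .$$

*2) Averaging.* Put $z=(u-u')/(2+u+u')\in(-1,1)$. A block on $(u,u')$ encodes z, because

$$\frac1{1+z}=\frac12\Big(1+\frac{1+u'}{1+u}\Big),\qquad\frac1{1-z}=\frac12\Big(1+\frac{1+u}{1+u'}\Big).$$

A block on $(z,u)$ then makes $(1+z)/(1+u)=1/(1+\frac{u+u'}2)$ available. Repeating this for $(-u,-u')$ encodes $(u+u')/2$.

*3) Squares and products.* Since $\frac12(\psi(u)+\psi(-u))=(2-2u^2)/(4-u^2)$, we have

$$\frac{u^2}2=\psi\Big(-\frac{\psi(u)+\psi(-u)}2\Big).$$

The number $uu'/4$ is the average of $\frac12(\frac{u+u'}2)^2$ and $-\frac12(\frac{u-u'}2)^2$.

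Represent each integer in the program as a ratio $p/q$ of encoded numbers with $q>0$, starting from $p=q=1/2$. For a product use $(pp'/4,\ qq'/4)$, and for a sum or difference use $\big((pq'\pm p'q)/8,\ qq'/8\big)$.

These numbers are dyadic. Each operation raises the largest exponent E of their denominators to at most $2E+3$. With $O(\tau)$ blocks, we thus encode a number p that has the sign of ν and satisfies

$$\nu>0\ \Longrightarrow\ p\ge2^{-2^{\tau+2}}.\tag{11}$$

A bounded number of further blocks makes $p,p^2,p^3,p^4$ available. The reduction manipulates only the affine expressions and never evaluates these numbers.

### C. Leaving a Prescribed Load on a Relay

Let $D\ge0$ be an available number needed as a limit in part B or part D. We construct a new relay on which the earlier blocks leave exactly D.

Go through the existing blocks from last to first. For each, add to the expression for D the least nonnegative integer multiple of (10) that makes the coefficients of that block's Y values nonpositive. The terms $1/v_j$ involve only earlier blocks, so this does not disturb blocks already treated. The result is

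$$D=c_0-\sum_\ell c_\ell Y_\ell,\qquad c_\ell\ge0,\quad c_0\ge0,\tag{12}$$

where ℓ ranges over the pair types of all existing blocks.

The coefficients have polynomial length. Indeed, the construction uses $O(\tau)$ expressions, each formed from a bounded number of earlier expressions and Y values, with coefficients from a fixed finite set. They therefore have a common denominator and magnitudes bounded by $2^{O(\tau)}$. Each of the $O(\tau)$ rewriting steps preserves the common denominator and multiplies the bound on the magnitudes by at most $2^{O(\tau)}$. The coefficients in (12) thus have $O(\tau^2)$ bits.

Write a positive $c_\ell$ as $n_1n_2/n_2^2$, where $c_\ell=n_1/n_2$, and expand $n_1n_2$ in binary. Every power of 2 is a sum of at most two squares. This gives $c_\ell=\sum_r\beta_r^2$ with $O(\tau^2)$ positive rationals $\beta_r$. Choose one $L=O(\tau)$ such that $L^2$ is at least the number of terms in every such sum. This choice does not affect the Y values.

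Give the new relay capacity $c_0$. Attach it as a tap, with gain $1/\beta_r$, to the r-th pair of type ℓ. Each pair's target remains one more than its final number of taps. By (8), the taps of type ℓ draw load $c_\ell Y_\ell$ in total, so exactly D remains.

Construct the four relays of every block in this way. By induction over the blocks, Lemma 4 applies to each of them at every feasible point. Its converse gives weights that satisfy all blocks simultaneously.

### D. From the Sign to an Interference Gap

Define the positive numbers

$$a=1+p,\qquad b=\tfrac12+p+p^2,\qquad c=a+b-p=\tfrac32+p+p^2 .$$

They satisfy $ab=\frac12+p(a+b)$. Using part C, create four relays with $p^2,a^2,b^2,c^2$ left on them. Add a pair with unit gains that has the first three as inputs and the fourth as its tap. Make the fourth relay also the first input of a chain of $n=\tau+2$ amplifiers, whose other relays have capacity 1.

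If $p\le0$, the new pair has $e\le|p|(a+b)+ab=1/2$. By Lemma 1, it is feasible only with all inputs at their limits and in phase, and with $|y|=|p|+a+b=c$. This choice is feasible and leaves nothing for the chain. By Lemma 3(a), the whole instance is feasible and the last amplifier causes interference at least $2A^2$.

If $p>0$, choose $x=(p,a,b)$ and $y=c-\sqrt p$. Then (4) holds, because

$$|s-y|^2=(2p+\sqrt p)^2\le9p\le8p(a+b)=4e-2 .$$

The load left for the chain is $2c\sqrt p-p\ge p$. By (11), this is at least $4^{-4^{n-1}}$. Lemma 3(c) gives a feasible point with zero weight on the last tap.

It remains to equalize the capacities. Choose an integer Z of polynomial length with $Z^2$ larger than all of them. For a relay of capacity $Z^2-\xi$, raise the capacity to $Z^2$ and add a pair attached only to this relay, with unit gain and target $\xi/(1+\xi)$. Its SNR constraint says exactly that its load is at least ξ.

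Put $W=2N^2Z^2$ and $A=4QNZ$. Neither N nor Z depends on A. If $\nu>0$, all weights in the point above have modulus at most Z, and every nonzero weight has interference coefficient 1. Hence $\theta^o\le W$. Otherwise, the last amplifier causes interference at least $2A^2\ge QW$ at every feasible point.

Finally, multiply all $g_{m,i}$ and $\tilde g_{m,i}$ by Z, and divide the weights by Z. This preserves every SNR and interference power and makes all capacities 1, which is $P_r=2$. Part (a) follows.

### E. Adding a Power Margin

Start from the instance in (a), and multiply all $g_{m,i}$ and $\tilde g_{m,i}$ by $5/3$. The old problem now corresponds to capacity $9/25$. Keep the capacities equal to 1, and make each old relay the shared relay of a new head with $\rho=25/16$ and $\Lambda=ANZ$, where N is the old number of relays. Index the last amplifier as pair M.

A feasible point of the old problem, together with head weights $(1/2,1/4)$, puts load at most $9/25+1/16<1/2$ on each old relay and $1/4$ on each new one. The instance is therefore feasible at half power.

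The same old point is also compatible with all heads attaining their minima, since each head then draws $16/25$. Its interference powers are at most $A^2W<6\Lambda^2$. By Lemma 2, the heads leave exactly $9/25$ on every old relay at $\mathbf w^\star$. By (P), the old pairs solve the instance in (a) optimally. Hence $\mathcal I_M^\star\le W$ if $\nu>0$, and $\mathcal I_M^\star\ge QW$ otherwise. ∎
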